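# Sharp Limits of Higher-Order Sensitivity Analysis for Martingale Models in a Classical Wasserstein Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauldubois recently gave higher-order expansions, in the radius $r$, of distributionally robust values over Wasserstein balls, adapted Wasserstein balls, and martingale laws in adapted balls. We show that they do not extend to the remaining case, martingale laws in a classical $p$-Wasserstein ball. Our reference laws have one asset, two dates, compact support and an increment independent of the first price. For every $p>1$ and $\theta\in(1,2)$, we construct a reference law and a smooth concave payoff for which the term following the linear one has exact order $r^\theta$. For symmetric binomial increments we compute its coefficient. When $p<3$, the second-order expansion fails even for a $C^\infty$ density. For $p=2$ we prove a matching bound: if the first marginal has a $C^{1,k-1}$ density with $1<k\le2$, the payoff has bounded first and second derivatives, and the sensitivity is nonzero, then the remainder is $O(r^{(k+1)/2})$. The optimal exponent for smooth densities is therefore $3/2$. Finally, for every $p>1$ and every increment law with at least four support points, we give a smooth payoff whose robust value is not differentiable at $r=0$ for a Baire-generic first marginal.

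**2020 Mathematics Subject Classification:** 49Q22, 60G42, 90C31, 91G70.

## 1 Introduction

Consider a martingale law $\mu$ for the prices $(X_1,X_2)$ of an asset at two dates, and a payoff $f$. The highest price of $f$ among arbitrage-free models near $\mu$ is
$$G(r):=\sup\Big\{\int f\,d\mu':\ \mu'\text{ is a martingale law},\ \mathbb W_p(\mu,\mu')\le r\Big\}.\tag{1.1}$$
We ask to what order $G$ can be expanded at $r=0$.

Distributionally robust optimisation over Wasserstein balls has been studied through duality, by Blanchet & Murthy [6] and Gao & Kleywegt [7], and through small-radius expansions. Bartl, Drapeau, Obłój & Wiesel [2] computed the first-order term without constraints, and Bartl & Wiesel [3] did so for the adapted distance. Jiang & Obłój [9] and Sauldubois & Touzi [13] added the martingale constraint to the adapted problem, and Sauldubois [11] added marginal constraints.

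The closest result on (1.1) itself is Proposition 3.11 of [13]. Under a regular density and an approximation hypothesis on the optimal hedge, it gives $G(r)=G(0)+\Upsilon r+o(r)$, where $\Upsilon$ is the value of a weighted Sobolev minimisation problem. No rate is given. Sauldubois [12] then developed second- and higher-order expansions for the classical ball, the adapted ball, and martingale laws in the adapted ball. Problem (1.1) is the one combination not treated there.

We show that this case behaves differently. Proposition 3.1 realises every exponent $\theta\in(1,2)$ as the order of the second term. The payoff is strongly concave on the support of $\mu$ and its gradient does not vanish there, as in the setting of [12]. In the adapted ball, the same data have remainder $O(r^2)$. For $p=2$, Proposition 3.3 shows that these examples have the worst remainder allowed by their Hölder regularity, up to $C^{1,1}$. Proposition 3.5 shows that an atomless first marginal, as assumed in [12], does not even guarantee a first-order expansion. All results concern one asset with a bounded independent increment. This strengthens the counterexamples, but it is a real restriction in Proposition 3.3.

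The fractional term comes from moving mass across a zero of the density. The cost of such a move was studied by Wolansky [14], who obtained the exponent $1/p+1/d$ for perturbations of a measure of effective dimension $d$. Our examples correspond to $d=k+1$. What is new here is that the martingale constraint makes this move profitable for a smooth payoff, because the optimal hedge jumps at the zero. We also use the comparison of $\mathbb W_2$ with a negative Sobolev norm that follows from the Benamou–Brenier formula [4], see Peyre [10], and the description of log-concave laws in quantile coordinates, see Bobkov & Ledoux [5].

Section 2 fixes notation and Section 3 states the results. Section 4 explains the mechanism and compares it with the adapted problem. The proofs are in Section 5.

## 2 Notations and definitions

Fix $p\in(1,\infty)$ and let $s:=p/(p-1)$. Set $w_s(x):=\operatorname{sgn}(x)|x|^{s-1}$, whose inverse is $w_p$. The distance $\mathbb W_p$ on laws on $\mathbb R^2$ is built from the norm $|x|^p=|x_1|^p+|x_2|^p$. We write $\mathrm M$ for the laws with finite $p$-th moment under which $\mathbb E[X_2|X_1]=X_1$. The following assumption is always in force.

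**Assumption A.** The measure $\mu$ is the law of $(X_1,X_1+Z)$, where $X_1\sim\mu_1$ and $Z\sim\nu$ are independent and bounded, and $\nu$ is centred with variance $v>0$. The payoff $f$ is $C^2$ with bounded first and second derivatives.

For a function $\phi(x,z)$, we write $\bar\phi$ or $\nu(\phi)$ for $x\mapsto\int\phi(x,z)\,\nu(dz)$, and $\mu(\phi):=\int\bar\phi\,d\mu_1$. Put
$$a(x,z):=\partial_1f(x,x+z),\qquad b(x,z):=\partial_2f(x,x+z).$$
A *hedge* is a function $h$ of the first price. The hedged payoff $f+h(x_1)(x_2-x_1)$ has gradient $(a-h+h'z,\ b+h)$. We associate with $h$
$$\Phi_h:=|a-h+h'z|^s+|b+h|^s,\qquad T_1:=w_s(a-h+h'z),\qquad T_2:=w_s(b+h).\tag{2.1}$$
When $\mu_1$ has a density $q$, the Euler–Lagrange equation of $h\mapsto\mu(\Phi_h)$ is
$$m'=q(\bar T_2-\bar T_1),\qquad\text{where } m:=q\,\nu(zT_1).\tag{2.2}$$
In that case we set $F(y):=\int_0^yq$ and denote its generalised inverse by $Q$.

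For $t>0$, let $c_t(d):=|d|^p/(pt^{p-1})$. For real $\xi$, the maximum of $d\mapsto\xi d-c_t(d)$ is $t|\xi|^s/s$, attained at $d=tw_s(\xi)$. The penalised value is
$$V(t):=\sup\mathbb E\big[f(X+D)-f(X)-c_t(D)\big],$$
where the supremum is over pairs $(X,D)$ such that $X\sim\mu$ and the law of $X+D$ is in $\mathrm M$.

## 3 Main results

### 3.1 A fractional second term

Fix $\theta\in(1,2)$ and $k:=\theta s-1$. Let $\mu_1$ have the density
$$q_k(x):=\kappa|x|^ke^{-x^2/(1-x^2)}\mathbf 1_{\{|x|<1\}},$$
where $\kappa$ is a normalising constant. Let $\varphi$ be smooth and convex, with $\varphi''$ compactly supported and $\varphi(x)=x^2/2$ on an interval containing $[-1,1]+\operatorname{supp}\nu$. Consider the concave payoff
$$f_\varepsilon(x):=x_1+x_2-\varepsilon\big(\varphi(x_1)+2\varphi(x_2)\big).$$
With $Q_0(u):=\operatorname{sgn}(u)\big((k+1)|u|/\kappa\big)^{1/(k+1)}$, define
$$\mathcal C(\beta):=\frac1p\int_{\mathbb R}\mathbb E\big|Q_0(u-\beta Z)-\mathbb EQ_0(u-\beta Z)\big|^p\,du=\mathcal C(1)\,\beta^{1+\frac p{k+1}}.$$
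We have $0<\mathcal C(1)<\infty$, because $\theta>1$ is equivalent to $pk>k+1$.

**Proposition 3.1.** *Let $p>1$, $\theta\in(1,2)$, and let $\nu$ be as in Assumption A. Take the density $q_k$ and $f=f_\varepsilon$, with $\varepsilon>0$ small enough. There are $\Upsilon>0$ and $j>0$ such that $\mathcal R(r):=G(r)-G(0)-\Upsilon r$ satisfies*
$$0<K\le\liminf_{r\downarrow0}\frac{\mathcal R(r)}{r^\theta}\le\limsup_{r\downarrow0}\frac{\mathcal R(r)}{r^\theta}<\infty,\qquad K:=\Upsilon^{(1-s)\theta}\sup_{\beta>0}\{jv\beta-\mathcal C(\beta)\}.$$
*If $\nu=\frac12(\delta_{-1}+\delta_1)$, then $\mathcal R(r)=Kr^\theta+o(r^\theta)$.*

The number $j$ is the jump at $0$ of the hedge constructed in Lemma 5.4.

**Corollary 3.2.** *For $1<p<3$, there are a martingale law with a $C_c^\infty(\mathbb R^2)$ density and a smooth concave payoff for which $G$ has no second-order expansion at $0$. For every $p>1$, the same holds with a $C^1_c$ density.*

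Indeed, take $\nu$ with a smooth density. If $p<3$, the interval $(s,2s)$ contains an odd integer $k+1\ge3$, and then $q_k$ is smooth. For general $p$, any $\theta>2/s$ gives $k>1$.

### 3.2 The optimal remainder for $p=2$

**Assumption B$_k$.** The law $\mu_1$ has a density $q$ such that $q^{1/k}$ is Lipschitz on $\mathbb R$.

**Proposition 3.3.** *Let $p=2$ and let Assumptions A and B$_k$ hold with $1<k\le2$. Set*
$$\Upsilon^2:=\min\big\{\mu(\Phi_h):h\in W^{1,2}_{\rm loc}(\{q>0\})\big\},$$
*and assume $\Upsilon>0$. Then, for some $C$ and all small $r$,*
$$-Cr^{3/2}\le G(r)-G(0)-\Upsilon r\le Cr^{(k+1)/2}.$$

**Remark 3.4.**

- Every compactly supported density $q\in C^{1,k-1}(\mathbb R)$ satisfies B$_k$, by an argument going back to Glaeser [8]. In $0\le q(x)+q'(x)\delta+C|\delta|^k$, choose $\delta=\pm q(x)^{1/k}$. This gives $|q'|\le Cq^{1-1/k}$.
- Since $q_k\in C^{1,k-1}$, Proposition 3.1 shows that the exponent $(k+1)/2$ is optimal for each $k\in(1,2]$. Since $q_2\in C^\infty$, further smoothness does not improve on $3/2$.
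- The bounds extend at once to nonlinear functionals $g$ satisfying $|g(\mu')-g(\mu)-\int f\,d(\mu'-\mu)|\le C\,\mathbb W_2^2(\mu,\mu')$.

### 3.3 Failure of the first-order expansion

Let $\underline\Upsilon$ and $\overline\Upsilon$ be the lower and upper limits of $(G(r)-G(0))/r$ as $r\downarrow0$.

**Proposition 3.5.** *Let $p>1$, and suppose that $\operatorname{supp}\nu$ has at least four points. There are a smooth payoff $f(x)=\psi(x_2-x_1)$ and a constant $\Upsilon_1$ such that, for all $\mu_1$ in a dense $G_\delta$ subset of $\mathcal P([0,1])$,*
$$\underline\Upsilon\le\Upsilon_1<\Upsilon_0=\overline\Upsilon,\qquad\Upsilon_0:=\big(2\nu(|\psi'|^s)\big)^{1/s}.$$

The number $\Upsilon_0$ is the unconstrained sensitivity of [2]. Thus the martingale constraint is asymptotically free along one sequence of radii and removes a fixed fraction of the model risk along another. Atomless laws with full support are residual in $\mathcal P([0,1])$, so $\mu_1$ can be chosen of this kind.

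## 4 Illustration

The exponent in Proposition 3.1 can be understood as follows. Move a mass $\lambda$ of paths with $Z>0$ from the left of $0$ to its right, and move paths with $Z<0$ the other way. Since the hedge jumps by $j$ at $0$, this gains an amount of order $j\lambda$. The mass must travel a distance of order $\lambda^{1/(k+1)}$, so the penalty is of order $\lambda^{1+p/(k+1)}r^{1-p}$. The two balance at $\lambda\asymp r^\theta$. For $p=k=2$ and symmetric binomial increments, Proposition 3.1 reads
$$G(r)=G(0)+\Upsilon r+\frac{2j}5\Big(\frac{3j}{5\,\mathcal C(1)\Upsilon}\Big)^{3/2}r^{3/2}+o(r^{3/2}).$$

This move uses $Z$ to displace $X_1$, which the adapted distance forbids. In fact, for the data of Proposition 3.1, the adapted martingale value $G_{\rm ad}$ of [12] satisfies
$$-Cr^2\le G_{\rm ad}(r)-G(0)-\Upsilon_{\rm ad}\,r\le0.\tag{4.1}$$
To prove this, let $\eta(x)$ solve $w_s(a-\eta)=\nu(w_s(b+\eta))$. Here $a$ does not depend on $z$, and $\eta$ is smooth for small $\varepsilon$ by the implicit function theorem. Set $\Upsilon_{\rm ad}^s:=\mu(|a-\eta|^s+|b+\eta|^s)$.

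A bi-causal coupling of two martingale laws satisfies $\mathbb E[D_2-D_1|X_1]=0$. By concavity, its gain is at most $\mathbb E[(a-\eta)D_1+(b+\eta)D_2]\le\Upsilon_{\rm ad}\|D\|_p$. Conversely, $D=r\Upsilon_{\rm ad}^{1-s}(w_s(a-\eta),w_s(b+\eta))$ has norm $r$ and defines a martingale. The coupling is bi-causal for small $r$, since $x_1\mapsto x_1+D_1$ is injective. Taylor's formula gives the lower bound in (4.1).

## 5 Proofs

### 5.1 Penalisation, hedging and competitors

**Lemma 5.1.**

(i) *We have $\underline\Upsilon^s\le\liminf_{t\downarrow0}sV(t)/t$ and $\overline\Upsilon^s=\limsup_{t\downarrow0}sV(t)/t$.*

(ii) *Suppose $V(t)=t\Upsilon^s/s+R(t)$, with $\Upsilon>0$ and $R(t)=o(t)$. Put $\bar t_r:=r\Upsilon^{1-s}$. There is $t_r\sim\bar t_r$ such that*
$$R(t_r)-r^2\le G(r)-G(0)-\Upsilon r\le R(\bar t_r).$$

**Proof.** We have $V(t)=\sup_{r\ge0}\{G(r)-G(0)-c_t(r)\}$. Since $f$ is Lipschitz, only $r\le Ct$ matters, and hence $\limsup sV(t)/t\le\overline\Upsilon^s$. For the rest of (i), choose $r=t\underline\Upsilon^{s-1}$, and choose $r=t\overline\Upsilon^{s-1}$ along radii realising $\overline\Upsilon$.

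The set $\mathrm M$ and the function $\mathbb W_p^p(\mu,\cdot)$ are convex. So $\rho\mapsto G(\rho^{1/p})$ is concave and nondecreasing, and
$$G(r)-G(0)=\inf_{t>0}\{V(t)+c_t(r)\}.$$
Taking $t=\bar t_r$ gives the upper bound in (ii). Let $t_r$ attain the infimum up to $r^2$. Young's inequality $t\Upsilon^s/s+c_t(r)\ge\Upsilon r$ gives the lower bound. As $V$ is positive and nondecreasing, $t_r\to0$. The ratio $\sigma=t_r/\bar t_r$ then satisfies $(1+o(1))\sigma/s+\sigma^{1-p}/p\le1+o(1)$, so $\sigma\to1$. ∎

For $t\le1$, set $\varrho:=t^{1/s}$, so that $c_t(d)=|d/\varrho|^p/p$. For a bounded Borel hedge $h$ and $d\in\mathbb R^2$, define
$$\Gamma(d):=f(x+d_1,x+z+d_2)-f(x,x+z)+h(x+d_1)(d_2-d_1)+z\big(h(x+d_1)-h(x)\big),$$
and $\Lambda(x,z):=\sup_d\{\Gamma(d)-c_t(d)\}$.

**Lemma 5.2.** *We have $V(t)\le\mu(\Lambda)$. There are $K_0$ and $C$, depending only on $p,f,\nu$ and $\|h\|_\infty$, with the following properties, where $B:=[x-K_0\varrho,x+K_0\varrho]$.*

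(i) *$\Lambda(x,z)\le C\varrho+\sup_{y\in B}\{z(h(y)-h(x))-c_t(y-x)\}$.*

(ii) *Suppose that, on $B$, $|h'|\le M_1$ with $M_1\ge1$, and $h'$ is $M_2$-Lipschitz. Then*
$$\Lambda(x,z)\le\tfrac ts\Phi_h(x,z)+Ct^2M_1^{2s-2}(M_1+M_2).$$

**Proof.** The function $h(x_1)(x_2-x_1)$ has mean zero under every law in $\mathrm M$, which gives $V(t)\le\mu(\Lambda)$. Since $\Gamma(0)=0$ and $\Gamma(d)\le C(1+|d|)$, only $|d|\le K_0\varrho$ matters. This proves (i).

In case (ii), $\Gamma(d)\le CM_1|d|$ on this range, so only $|d|\le CtM_1^{s-1}$ matters. We conclude with
$$\Gamma(d)\le(a-h+h'z)d_1+(b+h)d_2+C(M_1+M_2)|d|^2.\qquad∎$$

The next lemma produces exact martingales from a perturbation of the conditional distribution functions.

**Lemma 5.3.** *Let $\mu_1$ have a continuous density $q$. Let $\alpha(y,z)$ be Borel, Lipschitz in $y$ and zero for large $|y|$, with $\bar\alpha=0$ and $|\partial_y\alpha|\le\iota q$ for some $\iota\le\frac12$. Let $(Y,Z)$ have law $(q+\partial_y\alpha)\,dy\,\nu(dz)$, and set*
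$$X_1:=Q\big(F(Y)+\alpha(Y,Z)\big),\qquad X_2:=X_1+Z,\qquad\Delta:=Y-X_1.$$
*Then $X\sim\mu$ and $Y\sim\mu_1$. Given $Y$, the law of $Z$ has a $\nu$-density within $\iota$ of $1$.*

*Let $T_1,T_2$ be Borel functions of $(y,z)$ with $\bar T_1$ and $T_2$ bounded. There is a function $e$ such that the law of $X+D$ is in $\mathrm M$ for*
$$D_1:=t\bar T_1(Y)+\Delta-\mathbb E[\Delta|Y],\qquad D_2:=tT_2(Y,Z)+e(Y),$$
*and*
$$\big|e+t(\bar T_2-\bar T_1)+\nu(z\alpha)'/q\big|\le t\iota\|T_2\|_\infty.\tag{5.1}$$
*If $\alpha=0$ wherever $q=0$, then also*
$$\mathbb E\Delta^2\le(1-\iota)^{-1}\int_{\{q>0\}}\nu(\alpha^2)/q\,dy.\tag{5.2}$$

**Proof.** Given $Z=z$, the variable $Y$ has the continuous distribution function $F+\alpha(\cdot,z)$, up to the additive constant in $F$. Hence $X_1\sim\mu_1$ independently of $Z$. As $\bar\alpha=0$, we have $Y\sim\mu_1$, and the conditional density of $Z$ is $1+\partial_y\alpha/q$.

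Define $e(Y):=\mathbb E[t\bar T_1-tT_2-Z|Y]$, which satisfies (5.1). Then
$$X_1+D_1=\mathbb E[X_1|Y]+t\bar T_1(Y)=\mathbb E[X_2+D_2|Y],$$
which implies the martingale property.

Given $Z=z$, the coupling of $X_1$ and $Y$ is monotone, hence optimal. The densities $\rho_\tau=q+\tau\partial_y\alpha$, $0\le\tau\le1$, solve the continuity equation with flux $-\alpha$. The Benamou–Brenier inequality [1, Theorem 8.3.1] gives $\mathbb W_2^2(\rho_0,\rho_1)\le\int_0^1\!\int\alpha^2/\rho_\tau$, and (5.2) follows. ∎

### 5.2 Proof of Proposition 3.1

Here $q=q_k$, and for $|x|\le1$ and $z\in\operatorname{supp}\nu$ we have $a=1-\varepsilon x$ and $b=1-2\varepsilon(x+z)$.

Let $\omega(u)$ be the distance from $u$ to $\{0,\pm\frac12\}$, and let $\mathcal I:=q\circ Q$. The density $q$ is log-concave on each side of $0$, and $\mathcal I'=(q'/q)\circ Q$. So $\mathcal I$ is concave on each of $[-\frac12,0]$ and $[0,\frac12]$, and vanishes at their ends. Therefore
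$$\omega\le C\mathcal I,\qquad|\mathcal I'|\le\mathcal I/\omega.\tag{5.3}$$

**Lemma 5.4.** *For small $\varepsilon>0$ there is a bounded hedge $h$ with the following properties.*

(i) *The jump $j:=h(0+)-h(0-)$ is positive, and $h_c:=h-\frac j2\operatorname{sgn}$ has a bounded Lipschitz derivative on $\mathbb R$.*

(ii) *Equation (2.2) holds, $m$ vanishes at $-1,0,1$, and $\Upsilon:=\mu(\Phi_h)^{1/s}>0$.*

(iii) *The function $\alpha^0:=-q(T_1-\bar T_1)$ satisfies $|\alpha^0|\le C\,\omega\circ F$ and $|\partial_y\alpha^0|\le Cq$.*

**Proof.** Let $I$ be $[-1,0]$ or $[0,1]$, with left endpoint $x_0$. Let $\langle\cdot\rangle$ be the $q$-average over $I$. For $\phi\in C(I)$, put
$$S\phi(x):=\frac1{q(x)}\int_{x_0}^xq\,(\phi-\langle\phi\rangle).$$
The integral also vanishes at the right endpoint, so $|S\phi|\le2\|\phi\|_\infty(\omega/\mathcal I)\circ F$. By (5.3), $S\phi$ is bounded and $|q'/q|\,|S\phi|\le2\|\phi\|_\infty$. Hence $S\phi$ is Lipschitz. It vanishes at both ends, where $|q'/q|\to\infty$.

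Consider the map
$$(\varepsilon,h)\longmapsto\big(\nu(zT_1)-S(\bar T_2-\bar T_1),\ \langle\bar T_2-\bar T_1\rangle\big)$$
from $\mathbb R\times C^1(I)$ to $C(I)\times\mathbb R$. It vanishes at the origin and is $C^1$ nearby, since $w_s$ is smooth near $1$. Its differential at the origin is
$$(\varepsilon,h)\longmapsto(s-1)\big(vh'-S(2h-\varepsilon x),\ \langle2h-\varepsilon x\rangle\big).$$
In the variable $h$, this is a compact perturbation of an isomorphism. It is injective, since an element of the kernel solves $(vqh')'=2qh$ with zero boundary flux, so that $\int q(vh'^2+2h^2)=0$. It is therefore invertible.

The implicit function theorem gives a zero $h=\varepsilon h_0+o(\varepsilon)$ in $C^1(I)$, where
$$(vqh_0')'=q(2h_0-x),\qquad h_0'=0\text{ on }\partial I.$$
This proves (ii), because $\Phi_h$ is close to $2$.

On $[0,1]$, testing the equation with $h_0\wedge0$ gives $h_0\ge0$. Suppose $h_0(0+)=0$. Then $h_0=o(x)$, so $2h_0-x<0$ near $0$. This forces $h_0'<0$, and then $h_0<0$, a contradiction. Thus $h_0(0+)>0$. By symmetry, $j=2\varepsilon h_0(0+)+o(\varepsilon)>0$.

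Finally, $\nu(zT_1)$ is a smooth function of $(x,h,h')$. It vanishes when $h'=0$, and its derivative in $h'$ is bounded below by a positive constant. As it equals $S(\bar T_2-\bar T_1)$, the function $h'$ is Lipschitz on $I$, vanishes on $\partial I$, and satisfies $|h'|\le C(\omega/\mathcal I)\circ F$. Extending $h$ by constants outside $[-1,1]$ gives (i). Since $T_1-\bar T_1$ is Lipschitz on $I$ and bounded by $C|h'|$, (5.3) gives (iii). ∎

Write $V(t)=t\Upsilon^s/s+R(t)$ and $K_*:=\sup_{\beta>0}\{jv\beta-\mathcal C(\beta)\}\in(0,\infty)$. By Lemma 5.1(ii), it suffices to prove the assertions for $R(t)$, with $K_*$ in place of $K$. Note that $\varrho^{k+1}=t^\theta$ and $t^2=o(t^\theta)$.

**Step (i): the upper bound.** Let $H$ be nondecreasing, equal to $-j/2$ on $(-\infty,-A]$ and to $j/2$ on $[A,\infty)$, for some $A>0$. Apply Lemma 5.2 to the hedge $h_c+H(\cdot/\varrho)$.

For $|x|>(A+K_0)\varrho$, part (ii) gives $\Lambda\le t\Phi_h/s+Ct^2$. Elsewhere, part (i) gives
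$$\Lambda\le C\varrho+\sup_y\big\{z(H(y)-H(x/\varrho))-|y-x/\varrho|^p/p\big\}.$$
Using $q(x)\le\kappa|x|^k$ and rescaling, we obtain
$$\limsup_{t\downarrow0}\frac{R(t)}{t^\theta}\le\mathcal K(H):=\kappa\int|x|^k\,\mathbb E\sup_y\Big\{Z(H(y)-H(x))-\frac{|y-x|^p}p\Big\}dx.\tag{5.4}$$
This is finite, since the integrand is bounded and vanishes for large $|x|$.

**Step (ii): a competitor.** Fix $\beta>0$ and $\delta\in(0,\frac12)$, and put $\lambda:=\beta t^\theta$. Let $\chi$ be a Lipschitz unimodal function with values in $[0,1]$, equal to $1$ near $0$ and supported in $F([-\delta,\delta])$. In this step and the next, $t\to0$ first. The symbols $O$ and $o$ may depend on $\delta$, but the constants $C$ do not.

Apply Lemma 5.3 to the pair $T$ of Lemma 5.4 and to
$$\alpha:=t\alpha^0-\lambda z\,\chi\circ F.$$
Then $\iota=O(t)$ and $\nu(z\alpha)=-tm-\lambda v\,\chi\circ F$. Write $U:=F(Y)$. By (2.2) and (5.1), $e=\lambda v\chi'(U)+O(t^2)$. Hence
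$$\|e\|_\infty=o(t),\qquad\mathbb E|e|=O(t^\theta).\tag{5.5}$$

By (5.3) and Lemma 5.4(iii), $\mathcal I$ changes by a factor $1+O(t)$ between $U$ and $U+t\alpha^0$. Since $Q'=1/\mathcal I$, it follows that
$$\Delta=t(T_1-\bar T_1)+\xi+O(t^2),\qquad\xi:=Q(U+t\alpha^0)-Q\big(U+t\alpha^0-\lambda Z\chi(U)\big).$$
Consequently $D_1=tT_1+\zeta$, with $\zeta=\xi-\mathbb E[\xi|Y]+O(t^2)$.

We have $Q'(u)\le C|u|^{-k/(k+1)}$ on $F([-\frac34,\frac34])$, and $U+t\alpha^0=U(1+O(t))$. Thus
$$|\xi|\le C\lambda(|U|+\lambda)^{-k/(k+1)}\mathbf 1_{\{|Y|\le\delta\}}.$$
In particular $\|\xi\|_\infty\to0$ and $\mathbb E|\xi|\le C\delta\lambda$.

At $U=t^\theta u$, the ratio $\xi/\varrho$ converges to $Q_0(u)-Q_0(u-\beta Z)$. It is dominated by $C(1+|u|)^{-k/(k+1)}$, whose $p$-th power is integrable. Dominated convergence, together with $c_t(t^2)=o(t^\theta)$, gives
$$\mathbb E\,c_t(\zeta)=\mathcal C(\beta)t^\theta+o(t^\theta),\qquad\mathbb E|\zeta|\le C\delta\lambda+o(t^\theta),\qquad\mathbb E[|D|^2+\Delta^2]=o(t^\theta).\tag{5.6}$$

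**Step (iii): the lower bound.** In what follows, $a,b,h,T$ are evaluated at $(Y,Z)$. The proof of Lemma 5.3 shows that $\mathbb E[h(Y)(Z+D_2-D_1)]=0$. Adding this to the objective and using Taylor's formula and (5.6), we get
$$V(t)\ge\mathbb E[hZ]+\mathbb E[(a-h)D_1-c_t(D_1)]+\mathbb E[(b+h)D_2-c_t(D_2)]+o(t^\theta).$$
For the first term, integrate by parts on each side of $0$:
$$\mathbb E[hZ]=\int h\,\nu(z\alpha)'=t\int h'm+\lambda v\Big(j+\int h'\,\chi\circ F\Big)\ge t\,\mu(h'zT_1)+\lambda v(j-C\delta).$$
For the second, fix $\eta>0$. As $T_1$ is bounded, scaling shows that
$$c_t(tT_1+\zeta)\le c_t(tT_1)+(1+\eta)c_t(\zeta)+C_\eta|\zeta|.$$
By (5.6), the second term is therefore at least
$$t\,\mu\big((a-h)T_1-|T_1|^p/p\big)-(1+\eta)\mathcal C(\beta)t^\theta-C_\eta\delta\lambda+o(t^\theta).$$
For the third, the derivative $b+h-w_p(d/t)$ is uniformly $o(1)$ when $|d-tT_2|\le\|e\|_\infty$. By (5.5), this term equals $t\mu(|b+h|^s)/s+o(t^\theta)$.

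The contributions of order $t$ add up to $t\Upsilon^s/s$. Hence
$$\liminf_{t\downarrow0}R(t)/t^\theta\ge jv\beta-(1+\eta)\mathcal C(\beta)-C_\eta\delta\beta.$$
Let $\delta\to0$, then $\eta\to0$, and optimise over $\beta$. This gives $\liminf R(t)/t^\theta\ge K_*$.

**Step (iv): binomial increments.** Let $Z=\pm1$, so that $v=1$. Define
$$y(u):=\tfrac12\big(Q_0(u+\beta)+Q_0(u-\beta)\big),\qquad d(u):=\tfrac12\big(Q_0(u+\beta)-Q_0(u-\beta)\big).$$
Then $\mathcal C(\beta)=\frac1p\int d^p\,du$ and $\partial_\beta d=y'$. Let $H_\beta$ be the odd function with $H_\beta'(y(u))=d(u)^{p-1}$. Its total increase is $\int d^{p-1}y'\,du=\mathcal C'(\beta)$.

Take $x=Q_0(u-\beta)$. The derivative of $y\mapsto H_\beta(y)-|y-x|^p/p$ at $y(\tilde u)$ is
$$w_p\big(y(\tilde u)-Q_0(\tilde u-\beta)\big)-w_p\big(y(\tilde u)-Q_0(u-\beta)\big).$$
It has the sign of $u-\tilde u$, so the maximum is at $y(u)$. Likewise, $y(u)$ maximises $-H_\beta(y)-|y-Q_0(u+\beta)|^p/p$. Since $Q_0$ maps Lebesgue measure to $\kappa|x|^kdx$,
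$$\mathcal K(H_\beta)=\frac12\int\big[H_\beta(Q_0(u+\beta))-H_\beta(Q_0(u-\beta))\big]du-\mathcal C(\beta)=\beta\mathcal C'(\beta)-\mathcal C(\beta).$$

Let $\mathcal C'(\beta_*)=j$. For $\beta>\beta_*$, truncating $H_\beta$ at $\pm j/2$ gives a function $H$ admissible in Step (i). Truncation is monotone and $1$-Lipschitz, and the suprema in (5.4) are nonnegative, so $\mathcal K(H)\le\mathcal K(H_\beta)$. Letting $\beta\downarrow\beta_*$ gives $\limsup R(t)/t^\theta\le j\beta_*-\mathcal C(\beta_*)=K_*$. ∎

### 5.3 Proof of Proposition 3.3

Here $p=s=2$ and $\varrho=\sqrt t$. Let $L$ be a Lipschitz constant of $\ell:=q^{1/k}$, so that $|q'|\le kLq/\ell$ almost everywhere on $\{q>0\}$.

**Step (i): the optimal hedge has bounded variation.** Put
$$\gamma:=\nu(za)/v,\qquad a^\perp:=a-\bar a-\gamma z,\qquad\eta:=h+\int_0^x\gamma,\qquad\eta_0:=\frac{\bar a-\bar b}2+\int_0^x\gamma.$$
The functions $\gamma$ and $\eta_0$ are Lipschitz. Up to a term independent of $h$,
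$$\mu(\Phi_h)=\int q\big(2(\eta-\eta_0)^2+v\eta'^2\big).$$
On each component $I$ of $\{q>0\}$, this functional has a unique minimiser $\eta$. By truncation, $\inf_I\eta_0\le\eta\le\sup_I\eta_0$. Testing with functions in $C^1(\bar I)$ gives
$$m=vq\eta',\qquad m'=2q(\eta-\eta_0)=q(\bar T_2-\bar T_1),\qquad m=0\text{ on }\partial I.$$
Set $\eta=\eta_0$ and $m=0$ on $\{q=0\}$. Then $h$ is bounded on $\mathbb R$, and $m$ is Lipschitz with $|m'|\le Cq$. Also $T_1-\bar T_1=a^\perp+\eta'z$, while $\bar T_1$ and $T_2$ are bounded.

Let $(x_0,x_1)$ be a component of $\{m>0\}$. The function $\eta$ increases there, and $m(x_0)=m(x_1)=0$. Arbitrarily close to $x_0$ there are points where $m'>0$, that is, $\eta>\eta_0$. Arbitrarily close to $x_1$ there are points where $\eta<\eta_0$. Hence
$$\int_{x_0}^{x_1}|\eta'|\le\eta_0(x_1)-\eta_0(x_0).$$
The components of $\{m<0\}$ are treated symmetrically. Thus $\int_I|\eta'|\le C|I|$. Since also $|\eta-\eta_0|\le C|I|$ on $I$, summing over $I$ shows that $h$ has finite variation on bounded intervals, jumps included. Moreover, $N:=1+|\eta'|$ is integrable on $\{q>0\}$.

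**Step (ii): the upper bound.** For $q(x)>0$, let $B_x$ be the interval with centre $x$ and radius $\ell(x)/(2L)$. On $B_x$, the density is comparable to $q(x)$, and $m$ varies by at most $Cq(x)$. Therefore $N$ is comparable to $N(x)$ on $B_x$. Integrating over $B_x$ gives $N(x)\le C/\ell(x)$. From $\eta''=m'/(vq)-\eta'q'/q$, we get
$$|h'|\le CN(x),\qquad|h''|\le CN(x)/\ell(x)\qquad\text{on }B_x.$$

On the set $E:=\{\ell\ge2LK_0\sqrt t\}$, apply Lemma 5.2(ii). The error terms contribute at most
$$Ct^2\int_E\frac{qN^3}\ell\le Ct^2\int_E\ell^{k-3}N\le Ct^{(k+1)/2}.$$
Outside $E$ we have $q\le Ct^{k/2}$. There, Lemma 5.2(i) bounds $\Lambda$ by $C\sqrt t$ plus a constant times the variation of $h$ on $[x-K_0\sqrt t,x+K_0\sqrt t]$. By Step (i), the Lebesgue integral of this bound over $\operatorname{supp}q$ is $O(\sqrt t)$. Altogether,
$$V(t)\le t\Upsilon^2/2+Ct^{(k+1)/2}.$$

**Step (iii): the lower bound.** Apply Lemma 5.3 with
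$$\alpha:=-t\big[(q-t^{k/2})_+\,a^\perp+mz/v\big].$$
The derivative $q'$ enters $\partial_y\alpha$ only where $\ell>\sqrt t$, so $\iota=O(\sqrt t)$. Since $\nu(z\alpha)=-tm$, (5.1) gives $e=O(t^{3/2})$. Since $\nu(za^\perp)=0$, (5.2) gives
$$\mathbb E\Delta^2\le(1+C\sqrt t)\,t^2\mu\big((T_1-\bar T_1)^2\big).$$
The two parts $t\bar T_1(Y)$ and $\Delta-\mathbb E[\Delta|Y]$ of $D_1$ are orthogonal. Hence
$$\mathbb E|D|^2\le t^2\Upsilon^2+Ct^{5/2}.\tag{5.7}$$

Evaluate $a$ and $b$ at $(Y,Z)$. The expected gain is $\mathbb E[aD_1+bD_2]+O(t^2)$. Using $\mathbb E[a|Y]=\bar a+O(\sqrt t)$, we find
$$\mathbb E[bD_2]=t\mu(bT_2)+O(t^{3/2}),\qquad\mathbb E[aD_1]=t\mu(\bar a\bar T_1)+\mathbb E[(a-\bar a)\Delta]+O(t^{3/2}).$$
Let $\mathcal A(y,z):=\int_0^y(a-\bar a)(x,z)\,dx$. Taylor's formula and an integration by parts give
$$\begin{aligned}\mathbb E[(a-\bar a)\Delta]&=\mathbb E[\mathcal A(Y,Z)-\mathcal A(X_1,Z)]+O(t^2)\\&=-\int\nu\big((a-\bar a)\alpha\big)\,dy+O(t^2)\\&=t\mu\big((a-\bar a)(T_1-\bar T_1)\big)+O(t^{1+k/2}).\end{aligned}$$
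The gain is therefore $t\mu(aT_1+bT_2)+O(t^{3/2})$. Moreover,
$$\mu(aT_1+bT_2)=\Upsilon^2-\sum_I\int_I(hm)'=\Upsilon^2.$$
Together with (5.7), this gives $V(t)\ge t\Upsilon^2/2-Ct^{3/2}$. Lemma 5.1(ii) completes the proof. ∎

### 5.4 Proof of Proposition 3.5

**Step (i): the payoff.** Choose $z_1<z_2<z_3$ in $\operatorname{supp}\nu$ with $z_2\ne0$. Let $\phi_i\ge0$ be smooth functions with $\phi_i(z_i)>0$, supported in disjoint compact intervals, the second of which avoids $0$. The measures $\phi_i^{s-1}\nu$ have strictly increasing barycentres. So there are $\gamma_1,\gamma_3>0>\gamma_2$ such that $\vartheta:=\sum_i\gamma_i\phi_i^{s-1}$ satisfies
$$\nu(\vartheta)=\nu(z\vartheta)=0.$$
Let $\psi'=w_p(\vartheta)=\sum_iw_p(\gamma_i)\phi_i$. Then $\psi$ is smooth, $a=-\psi'(z)$ and $b=\psi'(z)$.

Since $\nu(z\mathbf 1_{\{\vartheta<0\}})\ne0$, there is $H\in C_c^\infty(\mathbb R)$ with $\nu(zH(-\vartheta))<0$. For every $\mu_1$, Lemma 5.2(ii) with $h=0$ gives
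$$V(t)\le t\Upsilon_0^s/s+Ct^2.\tag{5.8}$$

**Step (ii): Lipschitz densities.** Let $\mu_1$ have a Lipschitz density $q$, and fix $\delta>0$. Apply Lemma 5.3 with $T=(-\vartheta,\vartheta)$ and $\alpha=t(q-\delta)_+\vartheta$. Then $\iota=O(t)$ and $e=O(t^2)$. With $\chi_\delta:=(1-\delta/q)_+$, we have
$$D_1=-t\chi_\delta(Y)\vartheta(Z)+O(t^2),\qquad D_2=t\vartheta(Z)+O(t^2).$$
Hence
$$\liminf_{t\downarrow0}\frac{V(t)}t\ge\nu(|\psi'|^s)\Big(\int q\,\big(\chi_\delta-\chi_\delta^p/p\big)+\frac1s\Big).$$
Letting $\delta\to0$ and using (5.8), we get $V(t)/t\to\Upsilon_0^s/s$.

**Step (iii): finitely supported marginals.** For $\tau\ge0$, define
$$\Theta(\tau):=\nu\Big(\sup_{d\in\mathbb R}\big\{-\psi'(z)d+\tau zH(d)-|d|^p/p\big\}\Big)+\frac{\nu(|\psi'|^s)}s.$$
Then $\Theta(0)=\Upsilon_0^s/s$. As $\tau\downarrow0$, the maximisers converge to the unique maximiser $-\vartheta(z)$ for $\tau=0$. By bounded convergence, $\Theta'(0+)=\nu(zH(-\vartheta))<0$. Fix $\tau>0$ with $\Theta(\tau)<\Theta(0)$, and set $\Upsilon_1:=(s\Theta(\tau))^{1/s}$.

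Suppose that $\mu_1$ is carried by finitely many points $x^i$. In Lemma 5.2, use the hedge
$$h(y):=\tau t\sum_iH\big((y-x^i)/t\big).$$
It is $O(t)$ and Lipschitz uniformly in small $t$, so only $|d|\le Ct$ matters in $\Lambda$. At each atom, for bounded $d$,
$$\Gamma(td)=t\big[ad_1+bd_2+\tau z(H(d_1)-H(0))\big]+O(t^2).$$
Since $\nu$ is centred, $\limsup V(t)/t\le\Theta(\tau)$.

**Step (iv): Baire's theorem.** For fixed $t$,
$$V(t)=\sup_{\mu'\in\mathrm M}\Big\{\int f\,d(\mu'-\mu)-c_t\big(\mathbb W_p(\mu,\mu')\big)\Big\}.$$
The supremum can be restricted to a $\mathbb W_p$-bounded set independent of $\mu_1\in\mathcal P([0,1])$. On that set, the expression in braces is Lipschitz in $\mu_1$, uniformly in $\mu'$. So $V(t)$ is continuous in $\mu_1$.

For each $n$, the two sets
$$\Big\{\mu_1:\exists\,t<\tfrac1n,\ \tfrac{V(t)}t>\Theta(0)-\tfrac1n\Big\},\qquad\Big\{\mu_1:\exists\,t<\tfrac1n,\ \tfrac{V(t)}t<\Theta(\tau)+\tfrac1n\Big\}$$
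are therefore open. They are dense by Steps (ii) and (iii). Their intersection over all $n$ is a dense $G_\delta$ subset of the compact space $\mathcal P([0,1])$. On it, by (5.8),
$$\liminf_{t\downarrow0}sV(t)/t\le\Upsilon_1^s<\Upsilon_0^s=\limsup_{t\downarrow0}sV(t)/t.$$
Lemma 5.1(i) concludes the proof. ∎
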